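# A RANDOMIZED ALGORITHM THAT BALANCES A MONOTONE MAPPING EXACTLY WITH POLYNOMIALLY MANY EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## Introduction

The fixed point algorithms of Scarf [13] and Kuhn [10] end with a small cluster of grid points. Hansen [8] labelled the grid with the gradients of a concave programming problem. The final cluster, of diameter of order 1/D, then satisfies the Kuhn–Tucker equations exactly, each gradient being taken at its own point. The number of steps is bounded in terms of the dimension n and of D alone, but the bound is of order Dⁿ.

This paper shows that such an exact answer can be found with an expected number of evaluations polynomial in n and log D. The result covers monotone variational inequalities with a bounded feasible region containing a known ball. It thus includes concave programs, convex-concave games, and other problems with no objective function. The mapping must be defined everywhere but need not be continuous, and no Lipschitz constant, bit length or condition number of it enters the bound.

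The algorithm is randomized and its answer is always correct. It uses exact real numbers, and only evaluations are counted.

## The Concept of a Balanced Set

A mapping F: ℝⁿ → ℝⁿ is monotone if ⟨F(x) − F(z), x − z⟩ ≥ 0 for all x and z. We write B(c,r) for a closed ball, and δ ≤ 1/2 in place of 1/D.

**Definition.** A set of at most n+1 points zʲ is *δ-balanced* for F if its diameter is at most δ and Σ yⱼF(zʲ) = 0 for some positive weights yⱼ summing to 1.

**Theorem 1.** *Let F: ℝⁿ → ℝⁿ be monotone. Suppose that |F| ≤ 1 on B(0,δ), and that ⟨F(x),x⟩ ≥ |x| for |x| > 1. A randomized algorithm using exact real numbers finds a δ-balanced set and its weights. The expected number of evaluations of F is polynomial in n and log(1/δ).*

Making the sum very small is not enough. Some components of F may be smaller than others by an arbitrarily large factor, and their signs still decide whether a set is balanced.

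## The Solution of a Monotone Variational Inequality

Let X = {z : fₖ(z) ≤ 0 for all k}, with finitely many convex functions fₖ on ℝⁿ. The variational inequality asks for z ∈ X with ⟨F(z), z′ − z⟩ ≥ 0 for all z′ ∈ X. Maximizing a concave function g is the case F = −∇g. An evaluation at z returns F(z), the largest fₖ(z), and a subgradient ∇fₖ(z) of that constraint.

**Theorem 2.** *Let F: ℝⁿ → ℝⁿ be monotone, let B(0,2δ) ⊂ X ⊂ B(0,1), and let fₖ(0) < 0 for all k. A randomized algorithm using exact real numbers finds at most n+1 points zʲ, within δ of one another and at least one of them feasible, such that*

Σ yⱼF(zʲ) + Σ xⱼ∇f_{k(j)}(zʲ) = 0.

*Here yⱼ > 0, Σyⱼ = 1 and xⱼ ≥ 0, with xⱼ > 0 only if zʲ violates constraint k(j). The expected number of evaluations is polynomial in n and log(1/δ).*

*Proof.* By Lemma 1(a) below, 2n evaluations give a bound b > 0 for |F| on B(0,1). Let f = max fₖ. Put F₀ = F/b on X, and F₀ = F/b + 6∇f/|f(0)| elsewhere. This mapping is monotone.

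Let z be infeasible and |z′ − z| ≤ δ. Convexity gives ⟨∇f(z),z⟩ ≥ 2δ|∇f(z)| and ⟨∇f(z),z⟩ ≥ |f(0)| max(1,|z|). Lemma 1(a) gives ⟨F(z),z′⟩ ≥ −b(1+|z|). Hence ⟨F₀(z),z′⟩ ≥ max(1,|z|). So Theorem 1 applies to F₀, and no balanced set consists only of infeasible points. ∎

Theorem 1 also applies, after scaling, to x − φ(x) for any nonexpansive φ: ℝⁿ → B(0,1). It then gives nearby points with Σyⱼφ(zʲ) = Σyⱼzʲ.

Cutting plane methods solve monotone problems up to a residual in a number of steps logarithmic in that residual [11]; see [14] for a recent extension. They do not reach residual zero. Dadush, Végh and Zambelli [4] obtain exact multipliers for linear programs given by an oracle, at a cost depending on a condition number. For gradients, a balanced set certifies stationarity in the sense of Goldstein [6] with tolerance zero, whereas bounds such as those of [5] require a positive tolerance.

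Our long step over an unbounded range of scales is in the spirit of Vavasis and Ye [15]. The pairs defined next are a form of the enlargements in [2]. Lemma 1(c) follows the idea of [1], and Lemma 2 is an accuracy certificate as in [11].

## Some Properties of Monotone Mappings

Let 𝒢 be the set of finite sums H(x) = Σ cⱼF(x+zⱼ) with cⱼ > 0. The number of terms is the *length* of H, and max|zⱼ| is its *reach*.

Fix a maximal monotone extension of F. The corresponding sum is a maximal monotone extension of H, and we call its elements at x the *values* of H at x. With these values the variational inequality is solvable on every compact convex set. Also, H is continuous almost everywhere. See [12, Chapter 12].

We shall change the Euclidean norm often. Values are linear functionals and are measured in the dual norm.

A *frame* of a convex body with centroid c is a Euclidean norm in which the body contains B(c,1) and lies in B(c,n). Frames exist [9]. A half-space through c retains at most 1 − 1/e of the volume [7]. By a homothety, a half-space that omits a point of B(c,1/(10n)) retains at most 0.7 of it.

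**Definition.** (x,u) is an *e-pair* of H if

⟨v − u, z − x⟩ ≥ −e(1 + |z − x|)

for every z and every value v at z.

Pairs at the same point add when mappings are added.

**Lemma 1.**

*(a) If |H| ≤ b on B(c,r) and v is a value at z, then r|v| ≤ ⟨v, z − c⟩ + b(r + |z − c|). If H has values of norm at most b at the 2n points c ± reᵢ, then |H| ≤ 3√n·b on B(c, r/(2√n)).*

*(b) Let |H| ≤ b on B(c,r) with r ≤ 1. Let (x,u) be a θb-pair with |u| ≤ b and 0 < θ ≤ 1. Put x′ = x + θ(c − x) and E = 1 + |c − x|. Then (x′,u) is an O(θbE)-pair, and |H| = O(bE/r) on B(x′, θr/2).*

*(c) If (x,u) is an e-pair and 0 < r ≤ 1, then H has a value of norm at most |u| + 2e/r somewhere in B(x,r).*

*(d) Let (x,0) be an e-pair of H, and let |G| ≤ b on B(x,r), with r ≤ 1 ≤ M. If v_H + v_G is a value of H + G in B(x,M), then |v_H| = O(M/r)(|v_H + v_G| + e + b).*

*Proof.* (a) Apply monotonicity to z and c + rv/|v|. For the second claim use the best of the 2n points instead.

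(b) Add 1 − θ times the pair inequality to θ times the inequality used in (a). This gives

⟨v − u, z − x′⟩ ≥ θr|v| − O(θbE)(1 + |z − x′|),

and both claims follow.

(c) Solve the variational inequality on B(x,r). Either the value is zero, or the solution lies on the sphere and the value points towards x. Apply the pair inequality.

(d) The pair inequality bounds ⟨v_G, z − x⟩ above, and (a) then bounds v_G. ∎

**Lemma 2.** *Let a convex body Y of diameter at most E contain a ball of radius r on which |H| ≤ b. With O(n log(E(e+bE)/(re))) evaluations we can find points yᵢ ∈ Y and convex weights λᵢ such that*

(1) Σλᵢ⟨H(yᵢ), z − yᵢ⟩ ≥ −e for all z ∈ Y.

*Put x = Σλᵢyᵢ and v = ΣλᵢH(yᵢ). Then (x,v) is an e-pair, and ⟨v, z − x⟩ ≥ −e on Y. If (x′,0) is an e′-pair and B(x′,w) ⊂ Y, then*

(2) w|v| ≤ ⟨v, x′ − x⟩ + e ≤ 2e + e′(1+E).

*Proof.* Repeatedly evaluate at the centroid yᵢ and keep the part where ⟨H(yᵢ), z − yᵢ⟩ ≤ 0. Stop if H(yᵢ) = 0.

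The function ψ(z) = maxᵢ⟨H(yᵢ), z − yᵢ⟩ is at most bE on the ball. If ψ < −e somewhere in Y, the remaining body contains a copy of the ball scaled by e/(e+bE). After the stated number of steps its volume is too small for this. The minimax theorem then gives (1).

The left side of (1) equals ⟨v, z − x⟩ − χ, where χ = Σλᵢ⟨H(yᵢ), yᵢ − x⟩. Monotonicity gives χ ≥ 0, and z = x gives χ ≤ e. The other claims follow by averaging monotonicity, or the pair inequality, over the yᵢ. ∎

We call this *solving H on Y*. If we solve H + S with S affine and monotone, then (x, v − S(x)) is an e-pair of H, because S contributes a non-negative amount to χ.

**Lemma 3.** *Let n ≥ 2, |w| = 1 and 0 < μ ≤ ρ. Suppose that every value a that we evaluate in a given ball is nonzero and satisfies ⟨a,w⟩ ≥ ρ|a|. Then O(n log(n/μ)) evaluations give a smaller ball on which H ≠ 0 and H/|H| varies by at most μ. The radius shrinks by a factor (n/μ)^{O(n log(n/μ))}.*

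*Proof.* Let a be the value at the centre z of the current ball, whose radius is r. Let p be a unit vector with ⟨a,p⟩ ≥ 2θ|a|. By monotonicity, ⟨H,p⟩ > −θ|H| throughout B(z + rp/2, θr/2). We say that passing to this ball *imposes* p. Take θ to be a high power of μ/n.

Complete w to an orthonormal basis by vectors eᵢ. Impose w and the directions (2/ρ)w ± eᵢ. Then ⟨H,w⟩ ≥ ρ|H|/O(√n), and each ratio ⟨H,eᵢ⟩/⟨H,w⟩ lies in [−3/ρ, 3/ρ].

If a ratio is known to lie in an interval of length l, evaluate at the centre and see which half contains it. Impose the corresponding bound, weakened by l/8. The new interval has length at most 3l/4. Repeat until all intervals have length at most μ/(2n). ∎

## The Concept of a Configuration

The algorithm replaces F by other members of 𝒢 whose approximate zeros lie in smaller and smaller sets. In directions where such a set is already thin, values at nearby points can be cancelled exactly. What is left, however small, is a functional of the other directions. We magnify it and add it to H.

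When what is left is very small, we must confine the search to a thin slab. The faces of the slab are artificial, so we keep members of 𝒢 that imitate their normals.

**Constants.** We write a ≲ b for a ≤ n^{O(1)}b. Each C is an absolute constant, large in terms of the earlier ones. Put

R = (4n)^{n+1}, d = 1/(n^C T), K = (R/(dδ))^C,

ζₖ = K^{−C(n+1−k)}, T = ⌈Cn² log(R/ζ₀)⌉.

These relations can be met with T polynomial in n and log(1/δ). The number T will bound the number of iterations. Next put

μ = K^{−C}, η̄ = μ^C, M̄ = K^{CT}, r̄ = K^{−CTn log K}.

Finally choose, in this order,

σ₁, κ₁, θ, 1/Θ, 1/K₁, s₀, ℓ, r\*, 1/Λ₀, 1/Λ₁, 1/Λ, ε.

Each is a sufficiently high power of the smallest earlier constant or reciprocal, with exponent polynomial in n and log(1/δ). So all their logarithms are polynomial. Since log(1/ε) is at most a polynomial times log(1/η̄), we can choose η̄ so that log(1/ε) ≤ η̄^{−1/3}.

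A number is *fixed* if it is bounded above and below by powers of the constants preceding Λ.

**Definition.** A *configuration* consists of:

- a mapping H ∈ 𝒢 and a number σ > 0;
- a polytope Σ with centroid c, whose frame is used for all norms;
- a point x₀ ∈ B(c,2n);
- at most n functionals gᵢ, each with two *correctors* Jᵢ⁺, Jᵢ⁻ ∈ 𝒢.

Write Z(a) = {x : |⟨gᵢ, x − x₀⟩| ≤ a for all i}. We require Σ ⊂ Z(1), so that |gᵢ| ≤ 1. Let Y = Z(1) ∩ B(c,M), and let Ω be the set of points of Y at which H has a value of norm at most σ. We require:

- **(C1)** Ω ⊂ Σ.
- **(C2)** |Jᵢ^± ∓ gᵢ| ≤ η on B(x,r), for every x ∈ Ω.
- **(C3)** |H| ≤ Γσ on a known ball of radius r\* inside B(c,2n).
- **(C4)** (x₀,0) is an εσ-pair.

The numbers M, η, r and Γ change between iterations. We shall always have K^C ≤ M ≤ M̄, η ≤ η̄, r̄ ≤ r ≤ 1/8 and Γ ≤ Λ^{T+1}. Whenever we solve a mapping below, (C3) and Lemma 1(b) supply the ball that Lemma 2 needs.

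The correctors let us restore (C4) after H has been changed.

**Lemma 4.** *Assume (C1)–(C3). Let (x₀,u) be an η̄κ-pair, where |u| ≤ κ ≤ σ(r̄η̄/M̄)^C and log(σ/κ) is polynomial. With polynomially many evaluations we can add correctors to H, obtaining H′, and find x₀′ ∈ Z(5/8) with the following properties.*

*(i) (x₀′,0) is an ε²κ-pair of H′.*

*(ii) Suppose that x ∈ Y, that |⟨gᵢ, x − x₀′⟩| ≤ 1/8 for all i, and that H′ has a value of norm at most η̄κ at x. Then x ∈ Ω and ⟨u, x − x₀⟩ ≲ √η̄·κ.*

*Proof.* By Lemma 1(c), x₀ is within r/2 of Ω. So the correctors are bounded by 2 on B(x₀,r/2). We shall add them with total weight ≲ κ. By Lemma 1(d), a point of Y where the modified mapping has a value ≲ κ/r then belongs to Ω.

We proceed in rounds j = 0, 1, …. At the start of round j, (xⱼ,0) is an eⱼ-pair of the current mapping, with e₀ = 2κ. Put w₀ = 1/2 and wⱼ = √η̄ for j ≥ 1. Solve the current mapping, with accuracy e = ε³κ, on

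{x ∈ B(c,4n) : |⟨gᵢ, x − xⱼ⟩| ≤ wⱼ for all i}.

Call the result (xⱼ₊₁, v). By (2), |v| ≲ eⱼ/wⱼ. By Lemma 1(c), xⱼ₊₁ is within r/2 of Ω, and so well inside B(c,4n).

Duality and (2) now give v = −Σfᵢgᵢ + O(e), where

wⱼΣ|fᵢ| − e ≤ Σfᵢ⟨gᵢ, xⱼ₊₁ − xⱼ⟩ ≲ eⱼ.

Add Σ|fᵢ|Jᵢ^{sign fᵢ}. By (C2) we may take eⱼ₊₁ ≲ η̄eⱼ/wⱼ + e.

Thus the first round adds weight ≲ κ, and all later rounds together add weight ≲ √η̄·κ. After O(log(1/ε)) rounds we have (i). The later rounds move each ⟨gᵢ,xⱼ⟩ by less than 1/8 in total.

For (ii), let fᵢ be the multipliers of the first round. Then (x₀, u + Σfᵢgᵢ) is a pair of H′ with error ≲ √η̄·κ. For x as in (ii) we have

Σfᵢ⟨gᵢ, x − x₀⟩ ≥ (1/2 − 1/4)Σ|fᵢ| − e ≥ −e.

Since x ∈ Ω ⊂ Σ, the pair inequality gives the claim. ∎

## An Algorithm for Finding a Balanced Set

Besides a configuration we keep an orthogonal splitting ℝⁿ = V ⊕ W in the original norm. Let k = dim W, and let π be the projection on V. We also keep a polytope Q ⊂ V and an affine subspace A complementary to W.

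The inequalities describing Σ include those of π⁻¹Q. They also include 2k *slab inequalities*, which keep each W-coordinate of x within 2ζₖ of that of the point of A above πx. The diameter of Σ in the original norm will stay below R.

To start, adjoin a dummy variable t, with t/ζ₁ as the new component of F, and let n denote the new dimension. Let W be the new axis, A = V, Q = [−1,1]^{n−1} and Σ = Q × [−ζ₁,ζ₁]. There are no gᵢ. The hypotheses of Theorem 1 give (C1) and (C3) with M = M̄, and they give a zero value in Σ. Solving on B(c,4n) and applying (2) to that zero gives (C4).

We now describe one iteration. Scale H so that σ = 1. Let Q⁺ be Q dilated about its centroid by a factor 1 + n^{O(1)}d, large enough for the uses below.

### The walls

For each inequality ⟨g,x⟩ ≤ b_g of Σ, with |g| = 1, solve H − d²g on Z(3/4) ∩ B(c,4n) with accuracy ε. By (C4), (2) and Lemma 1(c), the solution y_g is within d of Σ.

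The left side of (1) is affine in z and non-positive at y_g. So (1) extends to Z(3/4) ∩ Y with error Mε. For z in that set we obtain

(3) ⟨H(z), z − y_g⟩ ≥ Σλᵢ⟨H(yᵢ), z − yᵢ⟩ ≥ d²(⟨g,z⟩ − b_g − 2d).

### The centre

Let ν(x) be the displacement of πx from the centroid of Q, measured in the frame of Q. Put τ = 1/(ΓΛ₁). Solve H + τ∇(|ν|²/2) on Z(1/2) ∩ B(c,4n) with accuracy ε, obtaining x̄.

By (2), (x̄,0) is a pair of H with error ≲ τ. For z in this domain and any value v at z,

(4) ⟨v, z − x̄⟩ ≥ τ⟨ν(x̄), ν(x̄) − ν(z)⟩ − ε.

Put x₁ = x̄ if |ν(x̄)| ≤ d, and x₁ = x₀ otherwise.

### A new frame

Record all the points yᵢ of (3), and define

P = {x ∈ B(c,4n) : |⟨gᵢ, x − x₁⟩| ≤ μ for all i, and ⟨H(y), x − y⟩ ≤ ℓ for all recorded y}.

By (3), P satisfies every inequality of Σ to within 3d.

More points will be recorded. Each will be the sum of a point of B(c,4n) and a vector in W ∩ 60nK(P₀ − P₀), where P₀ is the initial P. Hence ⟨H(y), x₁ − y⟩ ≤ ℓ/K for all of them. By monotonicity, P always contains the ball of (C3), shrunk towards x₁ by a fixed multiple of 1/Γ.

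We now work in the frame of P, with centroid c_P. Until the patches below are complete, we check every evaluation of H at a point y. If ⟨H(y), x − y⟩ > ℓ for some x ∈ B(c_P, 1/(10n)), we record y and begin again with the new P. This reduces the volume by the factor 0.7, so it happens only polynomially often. We describe the attempt in which it does not happen.

Evaluate at the points c_P ± eᵢ/(20n). The check bounds these values by 20nℓ, so |H| ≲ ℓ on a ball of radius n^{−O(1)} about c_P.

Put o = x₁ + (c_P − x₁)/K and r₀ = 1/(10nK). Then B(o,1/K) ⊂ P. By Lemma 1(b), |H| ≲ ℓ on a ball of radius n^{−O(1)}/K about o. Every checked point y satisfies

(5) ⟨H(y), x − y⟩ ≤ ℓ for x ∈ B(o,r₀).

### The patches

Given a unit vector w ∈ W, we construct a *patch* for w. This is a mapping in 𝒢 with a ball on which its direction is constant to within μ and has inner product at least K^{−O(1)} with w. The ray from o in direction w leaves P within distance 2n, in one of two ways.

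Suppose it leaves through a face belonging to gᵢ. Then ⟨±gᵢ,w⟩ ≥ μ/(4n) for one sign, while |gᵢ| ≤ μ. By Lemma 1(c) and (C2), the corresponding corrector is a patch on a ball about x₁ of radius r/K².

Suppose instead that it leaves through the inequality of a recorded point y. The slack of that inequality at o is at least ℓ/2 and at least |H(y)|/K. It is also at most 2n⟨H(y),w⟩. So ⟨H(y), p − y⟩ ≥ 2Kℓ for every p ∈ B(o + 12nKw, r₀/2).

At z = p + (y − p)/K, monotonicity gives ⟨H(z), p − z⟩ ≥ 2ℓ. If z is evaluated, (5) then gives

12nK⟨H(z),w⟩ ≥ r₀|H(z)|/2 > 0.

These points z fill a ball, and Lemma 3 gives an *outer patch* in it. Let q be its centre.

For p ∈ B(o + 60nKw, r₀/2), the last two inequalities give ⟨H(q), p − q⟩ ≥ 2ℓ + r₀|H(q)|. The same argument therefore applies to the midpoints z = (p+q)/2. Lemma 3 gives a second patch there, which we take as the patch for w. Its points satisfy

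(6) ⟨H(q), z − q⟩ ≥ r₀|H(q)|/2 and |2z − q − o| ≤ 61nK.

For a point z of any patch, z − o is the sum of two vectors. One has length ≲ 1/K in the frame of Σ, and the other lies in W ∩ K^{O(1)}(P₀ − P₀). So z is within δ/(10T) of o in the original norm. It may be very far from o in the frame of P, and this is why (6) is needed.

We next choose m = O(n log K) patches whose unit central values a₁, …, a_m satisfy

(7) maxⱼ⟨aⱼ,y⟩ ≥ K^{−O(1)}|y| for all y ∈ W.

Let ρ = K^{−O(1)} be the guaranteed inner product. Consider the body {y ∈ W : |y| ≤ 24n²/ρ, ⟨aⱼ,y⟩ ≤ 1 for all j}. While it reaches the sphere, the ball of radius 1/(10n) about its centroid, in its own frame, contains a point y with |y| ≥ 2/ρ. A patch for y/|y| cuts this point off. The body always contains the unit ball, so the process ends with (7).

### The slope

By (7), there are non-negative combinations bᵢ^± of the aⱼ, of weight K^{O(1)}, whose restrictions to W are ±eᵢ. Let L be the common kernel of the bᵢ⁺.

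Take o as origin, and give x the coordinates (y,ξ). Here y is the projection of x on W along L, and ξ is its component orthogonal to W in the frame of P. These coordinates distort lengths by at most K^{O(1)}. A value has coordinates (α,β), and its *slope* is |β|/|α|.

Place a coordinate cube of comparable size in the inner half of each of the m patches. Evaluate at N = (nm)^C random points of each cube. Let s be the largest slope at these points and at the centres of all patches, including the outer ones.

If s = 0, then b₁⁺ + b₁⁻ = 0. This is a positive dependence among values of F, and **the algorithm stops**. It always stops if V = {0}.

Otherwise define the *t-norm*, for t > 0, as the Euclidean norm in the coordinates (y/t, ξ).

**Lemma 5.** *For any 0 < e < 1 we can find G ∈ 𝒢 and a unit functional u of ξ alone with the following properties in the s-norm. The pair (0,u) is an e-pair of G, and |G| ≤ b on B(0,1/b), where b = (K/(r̄e))^{O(1)}.*

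*Proof.* Let a be the value of slope s, scaled so that |α| = 1. The combinations bᵢ⁺ + bᵢ⁻ and a + Σ|αᵢ|bᵢ^{−sign αᵢ} vanish on W. Since β(bᵢ⁺) = 0, one of them has norm at least s/(1+√n).

So, in the s-norm, some unit functional u of ξ is a non-negative combination, of weight K^{O(1)}, of unit values taken at points z of the patches. We scale the mappings accordingly.

For each such z, let â be the W-direction of its patch. Let r₁ ≥ r̄/K^{O(1)} be such that B(z,2r₁) lies in the patch, with r₁ ≤ 1. Evaluate at the points p = z − r₁â ± e′r₁eᵢ, where e′ is a small constant multiple of e. Monotonicity between p and z shows that the value v at p has W-part O(1 + e′|v|).

If the largest of these values exceeds 1/e′, divide its mapping by that norm. This value is then within O(e′) of a unit functional of ξ, and we use it alone in place of the combination. Otherwise all these values are at most 1/e′.

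In both cases Lemma 1(a) bounds each mapping in use on a ball. Apply Lemma 1(b) with a small θ, translate the resulting points to the origin, and add. ∎

### The four cases

In each case we produce data satisfying the hypotheses of Lemma 4.

In the first three cases the provisional functionals and correctors are gᵢ/μ and Jᵢ^±/μ, with base point x₁. The provisional polytope is the intersection of their slab, the cube circumscribed about B(c_P,n), the set π⁻¹Q⁺, and the slab inequalities relaxed by 3d. It contains P, and its frame agrees with that of P up to n^{O(1)}.

Put σ₀ = 1/(ΓΛ₀). The ball that P was seen to contain shows that a value of norm ≲ σ₀ in the new frame has norm at most ℓ/K² in the old one. A point of Y in the new slab with such a value lies in Ω. By monotonicity it satisfies all recorded inequalities, so it lies in P. Thus (C1)–(C3) hold for the provisional data with σ = σ₀.

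**Case 1.** |ν(x̄)| > d.

Here x₁ = x₀. The point x₀ + μ(x̄ − x₀) is in P, so |x̄ − x₀| ≲ 1/μ. Lower σ to τd²μ/n^C. By (4), every point of the new Ω satisfies ⟨ν(x̄),ν(x)⟩ ≥ 0. Apply Lemma 4 with u = 0.

**Case 2.** Case 1 does not hold, and πP has width at most n^{−C} in some direction, in the frame of Q.

Since x₁ ∈ P, the set πP lies in a half-space whose boundary is within n^{−C} + d of the centroid of Q. Apply Lemma 4 with u = 0. This is allowed because τ is much smaller than σ₀.

In the remaining cases |ξ| ≲ 1 above all of Q⁺.

**Case 3.** Neither case above holds, and s ≥ s₀.

The s-norm and the frame of P differ by a fixed factor. Take G from Lemma 5 with e = η̄s₀/K^C, and translate it from o to x₁. Add κG/n^C to H, where κ is a small fixed fraction of σ₀.

By Lemma 1(d), conditions (C1) and (C2) survive with σ a fixed fraction of σ₀, much larger than κ. Lemma 1(b) gives (C3). Since τ is much smaller than κ, the pair (x₁, κu/n^C) is an η̄κ-pair. Apply Lemma 4.

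**Case 4.** Neither Case 1 nor Case 2 holds, and 0 < s < s₀. This is treated in the next section.

## The Case of a Very Small Slope

No lower bound on s is available here. We shall build a new configuration along L whose constants do not depend on s.

### Steep and tame patches

Choose a fresh random point zⱼ in each of the m cubes. Let Fⱼ be the mapping of patch j, translated so that zⱼ goes to the origin. Let âⱼ be its unit W-direction, and let γ be the smallest side of a cube divided by nN. Put tᵢ = Θⁱs for 1 ≤ i ≤ 2m+3.

We evaluate Fⱼ at the following *test points*, for each t = tᵢ:

- the points 0, tâⱼ and ±√Θ·t·e, with e in the basis of W;
- the vertices of the cross-polytopes of radius γ, in the t-norm, about 0 and about −tâⱼ;
- the *ring points* −γâⱼ and −γ(√μ·âⱼ ± e′), with e′ in an orthonormal basis of W ∩ âⱼ^⊥.

Call Fⱼ *steep at t* if ⟨Fⱼ(tâⱼ),âⱼ⟩ ≥ 2⟨Fⱼ(0),âⱼ⟩. Call it *tame at t* if, in the t-norm, its values on the first cross-polytope differ from Fⱼ(0) by at most Θ^{−1/5}|Fⱼ(0)|.

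**Lemma 6.** *The probability that Case 4 occurs and the following statement fails is at most 1/2. All test points have slope at most s, and for some i every Fⱼ is either steep at tᵢ₋₁ or tame at tᵢ.*

*Proof.* A fresh uniform point of a cube has slope above s with probability at most 1/(N+1). Given s, the distribution of a test point is within O(1/N) of uniform in total variation. So with high probability all test slopes are at most s. Assume this.

Write α for the W-part of Fⱼ, and suppose that Fⱼ is not steep at tᵢ₊₁. The direction of α is nearly constant. So monotonicity against tᵢ₊₁âⱼ gives |α| ≤ 10|α(0)| at all points of W within tᵢ₊₁/4 of the origin. It gives the same at the vertices of the first cross-polytope for tᵢ, since their slopes are at most s.

Put t′ = √Θ·tᵢ and I = ⟨α(t′e) − α(−t′e), e⟩. Call zⱼ *bad* if Fⱼ is not steep at tᵢ₊₁ and I > Θ^{−1/4}|α(0)|.

Consider a segment parallel to e of length tᵢ₊₁/8 that contains a bad point. At all its bad points |α| is within a factor 10 of a common number a. The monotone function ⟨α,e⟩ varies by O(a) along the segment extended by t′ at each end. So the integral of I along the segment is O(t′a), and the bad points form a fraction O(Θ^{−1/4}) of it. By Fubini's theorem, with high probability no zⱼ is bad for any i or e.

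Now let x be 0 or one of the vertices. Monotonicity against ±t′e places ⟨α(x),e⟩ between ⟨α(−t′e),e⟩ and ⟨α(t′e),e⟩, up to O(Θ^{−1/2})|α(0)|. The β-parts contribute O(s/tᵢ) in relative terms. So Fⱼ is tame at tᵢ.

Finally, steepness at one scale implies steepness at all larger scales. Each j therefore has at most two indices i for which Fⱼ is steep at tᵢ₊₁ but not at tᵢ₋₁. Some i between 2 and 2m+2 avoids all of these. ∎

If the statement fails, we draw all the random points again, including those that define s, and reconsider Cases 3 and 4. Otherwise put t = tᵢ and work in the coordinates (y/t, ξ). By the choice of s₀, we have t ≤ K₁^{−C}.

### The new mapping

For a steep j, scale Fⱼ so that aⱼ⁺ = Fⱼ(âⱼ/Θ) has norm 1. Put

aⱼ⁻ = Fⱼ(0), āⱼ = (aⱼ⁺ + aⱼ⁻)/2, Δⱼ = aⱼ⁺ − aⱼ⁻, Gⱼ(x) = Fⱼ(x − θâⱼ).

Monotonicity against 0 bounds Fⱼ by a constant on the second cross-polytope. By Lemma 1(a) and (b), both (0,aⱼ⁺) and (0,aⱼ⁻) are pairs of Gⱼ with error ≲ θ. Also |Gⱼ| ≲ 1/γ on a ball of radius θγ/n^{O(1)} about 0. So every value v of Gⱼ at x satisfies

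(8) ⟨v − āⱼ, x⟩ ≥ |⟨Δⱼ,x⟩|/2 − n^{O(1)}θ(1+|x|).

For every other j, which is tame, scale Fⱼ so that āⱼ = Fⱼ(0) has norm 1. Put γ′ = γ/(4√n). Let Gⱼ be the average of the 2n translates of Fⱼ by ±γ′ along the axes. By Lemma 1(a), applied to Fⱼ − āⱼ, every value v of each translate satisfies

(9) ⟨v − āⱼ, x⟩ ≥ γ′|v − āⱼ| − θ(1+|x|).

The W-directions of āⱼ and Δⱼ are within K^{O(1)}μ of âⱼ, and their other components are O(1/Θ). By (7), there are weights 1 ≤ ωⱼ ≤ K^{O(1)} for which Σωⱼāⱼ vanishes on W. This sum has norm at most θ.

Take G and u from Lemma 5 with e = θs/t, and define

H₁ = ΣωⱼGⱼ + θH/ℓ + κ₁G.

Then (0,κ₁u) is a K^{O(1)}θ-pair of H₁. Moreover H₁ has a fixed bound on a ball of fixed radius about 0.

The new functionals gᵢ are the k coordinates of y/t, with base point 0. The new polytope is

Σ₁ = {x : |⟨gᵢ,x⟩| ≤ 1 for all i, |⟨Δⱼ,x⟩| ≤ √σ₁ for steep j, πx ∈ Q⁺}.

It has diameter ≲ 1 and contains a ball of radius √σ₁/n^{O(1)}.

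Suppose that |⟨gᵢ,x⟩| ≤ 1 for all i, that |x| ≲ M̄, and that H₁ has a value of norm at most σ₁ at x. Pair this value with x, and subtract āⱼ from the value of each Gⱼ. Every resulting term is at least −2κ₁(1+|x|). Hence

(10) every term is ≲ mσ₁M̄.

By (8), x satisfies the inequalities for the Δⱼ. By (9) and Lemma 1(a), each tame Fⱼ is within √σ₁ of āⱼ on B(x, γ′/(2√n)).

This provides the correctors. By (7), ±gᵢ is a non-negative combination, of weight K^{O(1)}, of the W-parts of the tame āⱼ and the steep Δⱼ. Let Jᵢ^± be the same combination of the tame Fⱼ alone. Each Δⱼ has norm at most √σ₁ in the frame of Σ₁. So (C2) holds with η = K^{O(1)}√σ₁.

### The old walls still hold

To prove (C1) it remains to show that πx ∈ Q⁺. In this argument Z and Y refer to the old configuration.

Suppose that πx ∉ Q⁺. On the segment from 0 to (1−d)x there is then a first point x′ with ⟨g,x′⟩ = b_g + 4d for some inequality of π⁻¹Q. In the frame of P we have |x′| ≤ K^{O(1)}. Hence x′ ∈ Z(5/8) ∩ Y.

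Let F̃ⱼ denote Gⱼ for steep j and Fⱼ for tame j. The inner product of a monotone mapping with x increases along the segment from 0 to x. So (10) and Lemma 1(a) bound every F̃ⱼ by K₁ on that segment. They also bound H by K₁ℓ there, in the frame of P.

By (3), the distance from x′ to y_g in the frame of P is at least d³/(K₁ℓ). Their ξ-coordinates are ≲ 1. So y_g − x′ = Ew + z′, where w is a unit vector of W, |z′| ≲ 1, and E ≥ K₁ by the choice of ℓ. By (7), choose j with ⟨âⱼ,w⟩ ≥ K^{−O(1)}.

If patch j came from a corrector, then |⟨gᵢ,w⟩| ≥ μK^{−O(1)} for the old gᵢ. This is impossible, since both x′ and y_g lie in Z(1). So F̃ⱼ is a positive multiple of a translate of H.

In the coordinates (y/t, ξ), put

h = K₁², x″ = x′/(1−d), f = F̃ⱼ(x″), v = F̃ⱼ(x′ + hâⱼ).

*The value v has very small slope.* The value at the ring point −γâⱼ has slope at most s. So it has positive inner product with the displacement from there to the point where f is taken. By monotonicity f does too, and hence ⟨f,âⱼ⟩ ≥ −K₁^{O(1)}t. We also have

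⟨v − āⱼ, (1−d)x″ + hâⱼ⟩ ≥ −n^{O(1)}θh,

⟨v − f, −dx″ + hâⱼ⟩ ≥ 0.

Adding d times the first inequality to 1 − d times the second gives ⟨v,âⱼ⟩ ≥ d/8. The second also bounds ⟨v,x″⟩ above. Lemma 1(a), with the ball about 0, then gives |v| ≤ K₁^{O(1)}⟨v,âⱼ⟩. In the coordinates (y,ξ), the slope of v is therefore at most K₁^{O(1)}t.

*The value v inherits the inequalities of its patch.* Return to the frame of P, and let z be the point at which H is a positive multiple of v. The displacement z − zⱼ has ξ-part ≲ 1 and y-part at most K₁^{O(1)}t.

Let p be a ring point, or the outer centre q, at its actual location. Its value has slope at most s. Also ⟨H(p), zⱼ − p⟩ ≥ |H(p)|/K₁, by the construction of the ring or by (6). Hence ⟨H(p), z − p⟩ > 0, and monotonicity gives ⟨v, z − p⟩ > 0. Since v has small slope,

⟨v, zⱼ − p⟩ ≥ −K₁^{O(1)}t|v|.

The ring points now show that the W-direction of v is within O(√(nμ)) of âⱼ. So ⟨v,w⟩ ≥ K^{−O(1)}|v|. The point q and the second part of (6) give ⟨v, zⱼ − o⟩ ≤ 62nK|v|. Therefore

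⟨v, y_g − z⟩ ≥ (E·K^{−O(1)} − K^{O(1)})|v| > 0.

On the other hand, the decomposition of zⱼ − o noted after (6) shows that z ∈ Z(3/4) ∩ Y and ⟨g,z⟩ ≥ b_g + 3d. So (3) gives ⟨v, z − y_g⟩ > 0, a contradiction.

Thus (C1)–(C3) hold for H₁ and Σ₁, with M = M̄ and σ = σ₁². We replace A by o + L and apply Lemma 4 with κ = n^Cκ₁.

## The Number of Evaluations

**Completing an iteration.** In every case, the points described in Lemma 4(ii) project into a half-space of V whose boundary is within n^{−C} + n^{O(1)}d of the centroid of Q. In Cases 3 and 4 this follows from the inequality of Lemma 4(ii).

Move this half-space outward by d, and intersect it with Q⁺ to get the new Q. Its volume is at most 0.8 times the old volume.

The new configuration has mapping H′ and base point x₀′, with the functionals and correctors multiplied by 8. Its polytope is the provisional one, cut by the new slab and the half-space.

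By Lemma 1(c), a point as in Lemma 4(ii) lies very near x₀′. So the new polytope contains a copy of the provisional one shrunk by d/n^{O(1)}. Conditions (C1), (C2) and (C4) therefore hold with σ a fixed fraction of κ. Lemma 1(b), applied first towards the provisional base point and then towards x₀′, gives (C3). The radius obtained does not depend on the old radius, so r\* serves in every iteration.

**The parameters.** Cases 1–3 multiply η and 1/M by at most K^{O(1)}, and Γ by at most Λ. Case 4 resets all three. Every iteration multiplies r by at least K^{−O(n log K)}. So the stated bounds hold for T iterations.

**The thin directions.** Whenever Q has width at most ζ₀ in some direction, in the original norm, we move that direction from V to W. We then replace Q by a box containing its projection, and take A parallel to the new V.

The new slab inequalities are valid for the following reason. In Case 4 the subspace A moves by at most K^{O(1)}ζₖ above Q⁺, because the slab functionals vary by O(ζₖ) on P. The relaxations of T iterations enlarge widths by a factor less than 2. So the extent of Σ in the enlarged W is at most TK^{O(1)}ζₖ ≤ ζₖ₊₁. The same estimates keep the diameter of Σ below R.

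The volume of Q forces a new thin direction within O(n log(R/ζ₀)) iterations. So the algorithm stops within T iterations. Each Σ is described by polynomially many inequalities.

**Length and reach.** Each iteration makes a polynomial expected number of evaluations of members of 𝒢, and this number does not depend on their lengths.

Everything we used about the patch mappings in building the new configuration follows from monotonicity and from the values evaluated in the current iteration. The same is true of H in Case 4. By Carathéodory's theorem, each of these mappings can be replaced by a non-negative combination of polynomially many of its terms that has the same values at those points. Failed random trials need not be included. We make this replacement before forming G, the Gⱼ, the new correctors and H₁. Length then grows by only a polynomial additive amount per iteration.

Reach grows by at most δ/(4T) per iteration. So the final dependence b₁⁺ + b₁⁻ = 0 involves values of F at points within δ/2 of o. Drop the dummy variable, and apply Carathéodory's theorem once more to leave at most n+1 points. This proves Theorem 1. ∎

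## Some Observations on the Grid

The algorithm places points at distances of order s, which no grid chosen in advance can resolve. This cannot be avoided.

**Theorem 3.** *Fix n ≥ 3, and let X be a cube. Suppose that a deterministic algorithm solves the problem of Theorem 2, and that it evaluates and returns only points of a finite list depending on n and δ alone. Then it needs Ω(δ^{−(n−2)}) evaluations in the worst case, even when F is a subgradient of a convex function.*

*Proof.* Scale X to [−1,1]ⁿ, and let δ be small. Let φ be a Lipschitz mapping of [−1,1]^{n−1} into itself, extended by projection. Write p̄ for the first n−1 coordinates of p, and put u(p) = (p̄ − φ(p̄), 0).

Choose w near eₙ so that the numbers h_p = ⟨w,p⟩ are distinct on the list. For small a > 0, independent of φ, consider the convex function

max_p [ h_p² + 2h_p⟨w, x − p⟩ + a⟨u(p), x − p⟩ ].

Its gradient at each listed point p is 2h_p·w + a·u(p), which costs one evaluation of φ.

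Consider the equation of Theorem 2. Its last coordinate shows that neither constraint on xₙ occurs, and that the terms in w cancel. So the weighted average of the u(zʲ) is cancelled by normals of side faces.

If the normal eᵢ occurs, coordinate i of that average is negative. It is also at least −δ, because all the points have coordinate i above 1 − δ. The case of −eᵢ is symmetric, and the remaining coordinates vanish. Hence each z̄ʲ is an O(δ)-fixed point of φ.

Chen and Deng [3] prove that finding such a point in the (n−1)-cube takes Ω(δ^{−(n−2)}) evaluations for deterministic algorithms, with a Lipschitz constant depending only on n. ∎

The degree of the polynomial in Theorem 1 is large, and we make no claim of practical efficiency. We have not bounded the work between evaluations, which includes computing centroids. Randomness is needed only for Lemma 6, and we do not know whether it can be removed.
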